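# Speeding up Gradient Flow on Deep ReLU Networks with Small Initialization by Sharing Weights: An Exponential Gap and a Sharp Untying Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2021) proposed training a stack of layers with shared weights up to an untying point and unsharing them afterwards. We prove that the sharing phase can reduce training time from exponential to polynomial in the depth, with the network, initialization and data held fixed. We study gradient flow on a fully connected ReLU network with biases, no skip connections and a fixed average-pooling output. The depth $L$ is large, the width $m\ge L^4$ is polynomial in $L$, and the initial weights are small Gaussians. The dataset is any fixed set of normalized, non-parallel inputs with positive labels of mean one.

The untying point has a sharp threshold at $\tau^*=\frac{\pi-2}{4}L\sqrt m$. Fix $\alpha\in(0,1)$. If the weights are never shared, or are unshared before $(1-\alpha)\tau^*$, the network is essentially constant for a time $e^{\Omega(L)}$. If they are shared until $(1+\alpha)\tau^*$, the training error at that time either beats the best constant predictor by a fixed margin or is exponentially small. It converges to zero when the spread of the labels is below a depth-independent constant.

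## 1 Introduction

Many deep models repeat one module many times, and they are often easier to train when the copies have the same weights. Yang et al. (2021) turned this into a training method. They replace the gradient of each layer by the average over all layers up to an untying point, and then train as usual. This shortens the training of BERT, and the outcome depends on where the untying point is placed.

In this paper, we ask how much time the sharing phase itself can save, and how long it has to last. The original analysis, which concerns linear models, leaves both questions open. Its faster convergence rate is proved for identity initialization and a positive definite target. In that case all layers receive the same gradient, so the shared and unshared flows coincide, and the gain comes from comparing two initializations.

We answer both questions for gradient flow on wide, deep ReLU networks without skip connections, started from small weights for which gradients vanish with depth. The target is not specially constructed. Under the assumptions of Section 2, which allow arbitrary non-parallel inputs and positive labels, we show three things.

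1. Without sharing, or with a sharing phase slightly shorter than an explicit time $\tau^*$, the network ignores its input for a time exponential in the depth.
2. With a sharing phase slightly longer than $\tau^*$, which is polynomial in the depth, the network beats every constant predictor by a fixed margin or fits the data.
3. If the spread of the labels is below a constant, sharing supplies an initialization from which unshared training converges linearly to zero loss.

The reason is that the two methods fit the mean of the labels differently. Unshared training enlarges a few final layers, after which the gradient is exponentially small. Shared training must change all layers at once. It raises one eigenvalue of the common matrix to one, and thereby opens a rank-one path from the input to the output.

Section 2 describes the model and the algorithm. Section 3 gives an example and the theorems, Section 4 discusses related work, and Section 5 concludes. All proofs are in the appendix.

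## 2 Sharing and Then Unsharing in a ReLU Network

**Model.** Let $\phi(z)=\max(z,0)$. The network has layers $\theta_l=(W_l,b_l)\in\mathbb R^{m\times m}\times\mathbb R^m$ for $l=1,\dots,L$, and computes
$$f(X)=\tfrac1m\mathbf 1^\top\phi\big(W_L\cdots\phi(W_1X+b_1)\cdots+b_L\big).$$
Put $u=\mathbf 1/\sqrt m$. Every layer starts at $(W^0,u)$, where $W^0$ has independent $\mathcal N(0,\rho^2/m)$ entries.

**Data.** There are $n$ examples $(X_i,y_i)$, and we write $x_i=X_i/\sqrt m$. For constants $K\ge1$ and $\lambda>0$ we assume the following.

- The coordinates of each $X_i$ have mean $0$, mean square $1$ and modulus at most $K$.
- The matrix $H_{ij}=x_i^\top x_j\,(\pi-\arccos x_i^\top x_j)/(2\pi)$ satisfies $H\succeq\lambda I$.
- The labels lie in $[1/K,K]$ and have mean $1$.

The matrix $H$ is positive definite whenever no two inputs are parallel (Du et al., 2019, Theorem 3.1). So any pairwise non-parallel unit vectors in $\mathbb R^d$ qualify, after the embedding $v\mapsto\sqrt d\,(v,-v,\dots,v,-v)$ with $2d\mid m$.

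With $f_i=f(X_i)$, the loss and the root mean square error are
$$\mathcal R=\frac1{2n}\sum_i(f_i-y_i)^2,\qquad \mathcal E=\sqrt{2\mathcal R}.$$
Let $\sigma$ be the standard deviation of the labels. It is the error of the best constant predictor.

**Algorithm.** We use Algorithm 1 of Yang et al. (2021) in continuous time. With untying point $\tau$,
$$\dot\theta_l=-\frac1L\sum_{k=1}^L\nabla_k\mathcal R\quad(t<\tau),\qquad\qquad \dot\theta_l=-\nabla_l\mathcal R\quad(t\ge\tau).\tag{1}$$
Ordinary training is the case $\tau=0$.

Gradients are computed by backpropagation, with any values $\phi'(0)\in[0,1]$. A trajectory is an absolutely continuous curve that satisfies (1) at almost every time, for some convex combination of such gradients (Bolte & Pauwels, 2021). Trajectories exist for all time, and our results hold for all of them.

## 3 Theoretic Understanding

We first compute the threshold in a reduced model, and then state the results for the full network.

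### 3.1 An Illustrative Example

Suppose that $W_l=w_luu^\top$ and $b_l=\beta_lu$, with $w_l\ge0$ and $\beta_l>0$. The output is then $\Psi/\sqrt m$, where
$$\Psi=\sum_{l=1}^L\beta_l\,w_{l+1}\cdots w_L .$$
While the output is far below the label mean, training is essentially gradient ascent on $\Psi$, starting from $w_l=0$ and $\beta_l=1$.

Without sharing, the ascent starts at the last layer and spreads backwards. The last few weights become large, and their product reaches the required size while the early layers are still untouched.

With sharing, $\Psi\approx\beta/(1-w)$. In the time variable $\hat t=t/(L\sqrt m)$, the ascent is
$$w'=\frac{\beta}{(1-w)^2},\qquad \beta'=\frac1{1-w},\qquad w(0)=0,\quad\beta(0)=1.\tag{2}$$
This system conserves $(1-w)^2+\beta^2=2$. The bias therefore stays bounded, and $\Psi$ can become large only if $w$ approaches $1$ in every layer.

Write $1-w=\sqrt2\cos\omega$ and $\beta=\sqrt2\sin\omega$. Then $\omega'=1/(2\cos^2\omega)$, so $w$ reaches $1$ at $\hat t=\int_{\pi/4}^{\pi/2}2\cos^2\omega\,d\omega=(\pi-2)/4$. This suggests the threshold
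$$\tau^*=\frac{\pi-2}{4}\,L\sqrt m .$$

### 3.2 Results for the Deep ReLU Model

Fix $n,K,\lambda$, an exponent $A\ge4$ and a tolerance $\alpha\in(0,1)$. There is a constant $c_0>0$ depending only on $n,K,\lambda$, and there are constants $\rho_0,c,L_0>0$ depending also on $A,\alpha$, with the following property. Whenever
$$L\ge L_0,\qquad L^4\le m\le L^A,\qquad L^{-1/2}\le\rho\le\rho_0,$$
the three theorems below hold with probability at least $1-e^{-L}$ over the initialization. In particular, the scale $\rho$ may be a constant independent of the depth.

**Too Little Sharing Leaves an Exponential Plateau**

**Theorem 1 (Untying before the threshold).** *If $0\le\tau\le(1-\alpha)\tau^*$, then for all $t\le e^{cL}$,*
$$\prod_{l=1}^L\|W_l(t)\|\le e^{-cL}\qquad\text{and}\qquad\mathcal E(t)\ge\sigma-2e^{-cL}.$$
*For $\tau=0$, the same holds if the initial matrices are drawn independently.*

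Rescaling the learning rate only rescales time, so no polynomial learning rate removes this plateau.

**Enough Sharing Brings Polynomial Training Time**

**Theorem 2 (Untying after the threshold).** *If $\tau\ge(1+\alpha)\tau^*$, then for all $t\ge(1+\alpha)\tau^*$,*
$$\mathcal E(t)\le\max\{\sigma-c_0,\ e^{-L}\}.$$

For fixed non-constant labels, consider the time needed to reach the error $\sigma-\min(c_0,\sigma/2)$. It is $O(L\sqrt m)$ on one side of the threshold and $e^{\Omega(L)}$ on the other.

**Sharing Initializes the Unshared Network**

**Theorem 3 (Convergence after untying).** *Suppose that $\sigma\le c_0$, and let $\tau$ be any untying point with $\mathcal E(\tau)\le2c_0/(\rho\sqrt L)$. Then*
$$\mathcal E(t)\le\mathcal E(\tau)\,e^{-c(t-\tau)/\rho^2}\qquad\text{for all }t\ge\tau.$$

By Theorem 2, every $\tau\ge(1+\alpha)\tau^*$ qualifies. When $\rho=L^{-1/2}$, the condition reads $\mathcal E(\tau)\le2c_0$. One may then untie while the network is still worse than a constant, and the unshared phase fits the data.

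Arbitrary real labels can be made to satisfy the data assumptions and $\sigma\le c_0$ by an invertible affine change that does not depend on $L$.

**Remark.** In this over-parameterized setting, sharing forever also fits the data when $\sigma\le c_0$. The rate we prove after untying is $L$ times the rate we prove under sharing, but we do not claim a separation from permanent sharing.

## 4 Related Work

Lan et al. (2020) share weights across transformer layers throughout training, and Yang et al. (2021) introduce the schedule studied here. Sesodia et al. (2026) report a task that looped transformers learn while untied ones of the same depth do not.

The closest separation is due to Shalev-Shwartz et al. (2017). They show an exponential benefit of sharing across input patches within one trained layer, for Gaussian inputs and targets built from a low and a high frequency. The idea that an easy part of the target can steer shared weights is theirs. Here the sharing is across depth, every layer is trained, and the easy part is just the label mean. Mori & Weber (2026) and Waber et al. (2026) obtain polynomial gains from sharing in convolutional and multi-index models.

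The failure of small initializations in deep networks is well known (He et al., 2015; Schoenholz et al., 2017; Hanin & Rolnick, 2018). Shamir (2019) and Hu et al. (2020) prove exponential training times for scalar and narrow linear networks. Theorem 1 concerns wide ReLU networks, and has to follow a phase in which the last layers move far and the loss drops substantially. Allen-Zhu et al. (2019) prove polynomial convergence for deep ReLU networks from an initialization that already propagates signals. In Theorem 2, training must create that property. The last step of our argument uses the kernel method of Du et al. (2019).

The circle in Section 3.1 is the scalar case of the conservation law of Dandapanthula & Ramdas (2025) for linear equilibrium models. Schuessler et al. (2020) show that fitting a constant output creates low-rank structure in a linear recurrent network. Both analyses work at an equilibrium, where the initial state has been forgotten. We follow a finite nonlinear network past the point where this description breaks down. The identity used for the unshared scalar chain is the balancedness law of Du et al. (2018), with biases included.

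## 5 Conclusion

For wide ReLU networks with small initialization, a sharing phase of the right length turns an exponential training time into a polynomial one. The results concern gradient flow and training error, and the constants depend on the dataset. The mechanism needs the stack itself to fit the label mean, so the proofs do not cover a trainable output head. They also do not cover residual networks such as BERT, where signals propagate from the start. Discrete steps, test error, and a setting in which unsharing is necessary remain open.

## A Proofs of Section 3

### A.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or a tuple of parameters. The symbol $O(a)$ denotes a scalar, vector or matrix of Frobenius norm at most $Ca$, and $a\asymp b$ means $cb\le a\le Cb$. The constants $\rho_0$ and then $L_0$ are always chosen last.

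Put $\gamma=m^{-1/2}$. Then $\|x_i\|=1$, $x_i\perp u$ and $|x_{ij}|\le Ku_j$. We use throughout that
$$\gamma L\le1/L\le\rho^2,\qquad\gamma\ge L^{-A/2}.$$

**Backpropagation.** Divide all activations by $\sqrt m$ and suppress the example index. With $D_l=\operatorname{diag}\phi'(z_l)$,
$$h_0=x,\qquad z_l=W_lh_{l-1}+\gamma b_l,\qquad h_l=D_lz_l,\qquad f=u^\top h_L,$$
$$\delta_L=D_Lu,\qquad\delta_l=D_lW_{l+1}^\top\delta_{l+1},\qquad\nabla_lf=(\delta_lh_{l-1}^\top,\ \gamma\delta_l).$$
The numbers $F_l=\delta_l^\top z_l=\langle\theta_l,\nabla_lf\rangle$ satisfy
$$F_L=f,\qquad F_{l-1}=\delta_l^\top W_lh_{l-1}=F_l-\gamma\delta_l^\top b_l.\tag{3}$$
Our gradient estimates hold for every choice of $\phi'(0)$ and pass to convex combinations.

An absolutely continuous function has derivative zero almost everywhere on its zero set. Hence the chain rule holds almost everywhere along absolutely continuous curves, for every such choice. In both phases this gives
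$$\dot{\mathcal R}=-\|\dot\theta\|_F^2.\tag{4}$$
Under sharing, $\|\dot\theta\|_F^2=L\|\dot\theta_1\|_F^2$. We also use
$$\bar f=\frac1n\sum_if_i,\qquad Z=\frac1n\sum_i(y_i-f_i)f_i,\qquad G=\frac1n\sum_i\Big(y_if_i-\frac{f_i^2}2\Big).$$
Since $G+\mathcal R$ is constant, $G$ is nondecreasing.

**Inactive neurons.** Let $z=su+e$ with $s>0$, let $D=\operatorname{diag}\phi'(z)$, and let $J=\{j:z_j\le0\}$. On $J$ we have $|e_j|\ge su_j$, so $\|u_J\|\le\|e\|/s$. Therefore, for any scalar $p$ and vector $e'$,
$$\|\phi(z)-su\|\le\|e\|,\qquad\|Du-u\|\le\frac{\|e\|}s,\tag{5}$$
$$|x_i^\top(I-D)(pu+e')|\le K\frac{\|e\|}s\Big(|p|\frac{\|e\|}s+\|e'\|\Big).\tag{6}$$

**The initialization.** Let $r>0$ be a small constant depending only on $n$ and $\lambda$, fixed in Section A.4. Put $g_i=W^0x_i/\rho\sim\mathcal N(0,I/m)$ and $D_i^0=\operatorname{diag}(1[g_i>0])$. We work on the event that the following hold for all $i$.

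- **(I1)** $\|W^0\|\le3\rho$ and $|u^\top W^0x_i|+|x_i^\top W^0u|\le\rho^2$.
- **(I2)** $\|g_i\|\le1.1$ and $|u^\top\phi(g_i)-(2\pi)^{-1/2}|\le\rho$.
- **(I3)** At most $r^{2/3}m$ coordinates of $g_i$ have modulus at most $\gamma r^{2/3}$.
- **(I4)** The Gram matrix of the $n$ matrices $D_i^0ux_i^\top$ is at least $\lambda I/2$.

The Gram matrix in (I4) has expectation $H$. By Gaussian concentration and Hoeffding's inequality, the event fails with probability at most $Ce^{-c\rho^2m}\le Ce^{-cL^3}$. For independent layers we need only $\|W_l\|\le3\rho$ for all $l$, which follows from a union bound.

### A.2 Technical Lemmas: The Contractive Regime

A *chain* is a sequence $\vartheta=(w_l,\beta_l)_{l\le L}$, identified with the parameters $(w_luu^\top,\beta_lu)$. Put
$$\bar s_0=0,\qquad\bar s_l=w_l\bar s_{l-1}+\beta_l,\qquad\bar p_l=w_{l+1}\cdots w_L.$$
Then $\Psi=\bar s_L$ and $\nabla_l\Psi=(\bar p_l\bar s_{l-1},\bar p_l)$.

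For $M\ge1$ and $q<1$, call the chain *$(M,q)$-stable* if $w_l\ge0$, $1\le\beta_l\le M$, and every product of $j$ consecutive $w_l$ is at most $Mq^j$. Let
$$\operatorname{dist}(\theta,\vartheta)=\max_l\big(\|W_l-w_luu^\top\|+\|b_l-\beta_lu\|\big).$$

**Lemma 1.** *Let $\vartheta$ be $(M,q)$-stable and $q_1=(1+q)/2$. Suppose that $\operatorname{dist}(\theta,\vartheta)\le\epsilon$, where $\epsilon\ge\rho$ is sufficiently small in terms of $M,q$. Then every product of $j$ consecutive $\|W_l\|$ is at most $Mq_1^j$. For $l\ge L/3$,*
$$z_l,\ h_l=\gamma\big(\bar s_lu+O(\epsilon)\big),\qquad\delta_l=\bar p_lu+O(\epsilon q_1^{L-l}).$$
*Moreover, $\sum_l\|\gamma^{-1}\nabla_l\mathcal R(\theta)+\nabla_l\Psi(\vartheta)\|_F\le C\epsilon$. The constants depend only on $M,q,K$.*

*Proof.* Expand a product of $j$ consecutive factors $w_l+\epsilon$. A term with $k$ factors $\epsilon$ contains at most $k+1$ runs of consecutive $w_l$. So the product is at most $M(q+M\epsilon)^j$. Take $\epsilon$ so small that $q+M\epsilon\le(q+q_1)/2$.

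The $\bar s_l$ are bounded. By (5), the errors $e_l=\|h_l-\gamma\bar s_lu\|$ satisfy $e_0=1$ and
$$e_l\le\|z_l-\gamma\bar s_lu\|\le(w_l+\epsilon)e_{l-1}+C\gamma\epsilon.$$
Both errors are thus at most $C(\gamma\epsilon+q_1^l)$, which is $O(\gamma\epsilon)$ for $l\ge L/3$.

For these $l$, (5) and $\bar s_l\ge1$ give $D_lu=u+O(\epsilon)$. The errors $e_l'=\|\delta_l-\bar p_lu\|$ therefore satisfy $e'_L\le C\epsilon$ and
$$e_l'\le(w_{l+1}+\epsilon)e'_{l+1}+C\epsilon\bar p_{l+1}.$$
Hence $e_l'\le C\epsilon(L-l+1)(q+M\epsilon)^{L-l}\le C\epsilon q_1^{L-l}$.

It follows that $\gamma^{-1}\nabla_lf=\nabla_l\Psi+O(\epsilon q_1^{L-l})$ for $l\ge L/2$. For $l<L/2$, both gradients are $O(q_1^{L/2})$, so these layers contribute at most $\epsilon$ in total. Finally, $f_i=O(\gamma)$ and the labels have mean one. ∎

Lemma 1 lets us compare a trajectory with a curve $\vartheta$ of $(M,q)$-stable chains. Suppose that one of the following holds on a bounded interval of $\hat t$.

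- The weights are shared, $\hat t=\gamma t/L$, and $\vartheta_l'=\sum_k\nabla_k\Psi+O(\rho)$.
- The weights are unshared, $\hat t=\gamma(t-\tau)$, and $\vartheta_l'=\nabla_l\Psi$.

Then $\epsilon=\rho+\operatorname{dist}(\theta,\vartheta)$ satisfies $\epsilon'\le C\epsilon$ as long as it is small. By Grönwall's inequality,
$$\operatorname{dist}(\theta,\vartheta)=O(\rho)\text{ initially}\quad\Longrightarrow\quad\operatorname{dist}(\theta,\vartheta)=O(\rho)\text{ on the whole interval}.\tag{7}$$

For $\nu\in(0,1)$, let $T(\nu)<\tau^*$ be the time $t$ at which the solution of (2) has $w=1-\nu$. Then $T(\nu)/\tau^*\to1$ as $\nu\to0$.

**Lemma 2.** *Under sharing, for $t\le T(\nu)$, the parameters are within distance $C_\nu\rho$ of the constant chain given by (2), and*
$$\max_i\|(W-W^0)x_i\|\le C_\nu\rho^2.$$

*Proof.* Constants here may depend on $\nu$. On a constant chain, $\sum_k\nabla_k\Psi$ is the gradient of $\beta(1-w^L)/(1-w)$. This differs from the right side of (2) by an exponentially small amount. So (7) gives the first claim.

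For the second claim, put
$$\zeta=\rho^2+\max_i\big(\|(W-W^0)x_i\|+\|(W-W^0)^\top x_i\|+|b^\top x_i|\big).$$
Let $x$ be one of the inputs. Since $x\perp u$, the vectors $Wx$ and $W^\top x$ are $O(\rho)$. By (I1), their inner products with $u$ are $O(\zeta)$. For the forward and backward vectors of any example, Lemma 1 now gives
$$x^\top z_l=O(\gamma\zeta),\qquad x^\top W^\top\delta_{l+1}=O(\zeta q_1^{L-l})\qquad(l\ge L/2-1).$$
For $l=L$, the vector $W^\top\delta_{l+1}$ is to be read as $u$.

By (6), inserting $D_l$ changes these numbers by $O(\gamma\rho^2)$ and $O(\rho^2q_1^{L-l})$ respectively. So the same bounds hold for $x^\top h_l$ and $x^\top\delta_l$. The layers $l<L/2$ have exponentially small gradients. Summing $\nabla_lf$ over $l$ shows that $Wx$, $W^\top x$ and $b^\top x$ have derivatives $O(\zeta)$ in $\hat t$. Since $\zeta(0)=\rho^2$, Grönwall's inequality finishes the proof. ∎

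### A.3 Proof of Theorem 1

Constants here may depend on $n,K,A,\alpha$. Since $|f_i-f_j|\le2\prod_l\|W_l\|$, it suffices to bound this product.

Lemmas 1 and 2 cover $t\le\tau$. At time $\tau$, the parameters are within $C\rho$ of a constant chain $(w^\circ,\beta^\circ)$ with $0\le w^\circ\le1-c$ and $1\le\beta^\circ\le\sqrt2$. This also holds for independent layers and $\tau=0$. Set
$$k=\lceil2A\rceil+1,\qquad N^2=1+\sum_{l>L-k}\big(\|W_l\|^2+\|b_l\|^2\big).$$
We will show that the output grows at least like $N^{k-1}$, so that the mean is fitted along a short path.

**Step 1: The last $k$ layers grow together.** Run $\vartheta'=\nabla\Psi$ from the constant chain until $\Psi$ reaches a large constant $Q$. All coordinates are nondecreasing. Since $\partial\Psi/\partial\beta_L=1$, we have $\Psi'=\|\vartheta'\|^2\ge\|\vartheta'\|\ge1$. So the duration and the length of this curve are at most $Q$.

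By the AM–GM inequality, any product of $j$ of the $w_l$ is at most $(w^\circ+Q/\sqrt j)^j$. The chains are therefore $(M,q)$-stable with $M,q$ independent of $L$, and (7) applies. Let $t_0$ be the corresponding end time. Lemma 1 gives the theorem up to $t_0$.

Along the curve,
$$(w_{l+1}^2)'=2\bar p_l\bar s_l=(w_l^2+\beta_l^2)',$$
so $w_{l+1}^2=w_l^2+\beta_l^2-(\beta^\circ)^2$. For $l\ge2$ we also have $\beta_l'\le w_l'$, so $\beta_l\le w_l+2$. Hence $w_l\le w_{l+1}\le2w_l+2$.

At the end of the curve, $Q\ge\bar p_{L-k}\ge w_{L-k+1}^k$. So all coordinates of the last $k$ layers are at most $CQ^{1/k}$, with $C$ independent of $Q$. For small $\rho$, the network at time $t_0$ thus has $N\le CQ^{1/k}$ and $G\ge\gamma Q/2$. Given any constant $B\ge1$, we can choose $Q$ so that
$$G\ge B\gamma N^{k-1}\quad\text{at time }t_0.\tag{8}$$

**Step 2: Two gradient bounds.** Consider times at which the path length $\int_{t_0}^t\|\dot\theta\|_F$ is at most $L^{1/3}$. Then $N\le L$, and $\|W_l\|\le1-c/2+e_l$ with $\sum_le_l^2\le4L^{2/3}$. By AM–GM there is $\xi=e^{-c_1L}$, with $c_1>0$, such that
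$$\prod_{j\le l}\|W_j\|\le\xi^2\qquad(l\ge L/2).$$
It remains to show that the path length stays below $L^{1/3}$ for a time $\xi^{-1/2}$.

For $l>L-k$, the vectors $h_{l-1}$ of different examples agree up to $2\xi^2$, and $\|\delta_l\|\le L^k$. So $\dot W_l$ is within $CL^k\xi^2$ of a rank-one matrix in nuclear norm. Duality of the operator and nuclear norms gives
$$\sum_{l>L-k}|\langle\theta_l,\dot\theta_l\rangle|\le N\|\dot\theta\|_F+\xi.$$
By (3), $|F_l-f|\le k\gamma N^{k-1}$ for these layers, and $F_L=f$. Using all $k$ layers, and then only the last one, we obtain
$$N\|\dot\theta\|_F\ge kZ-C\gamma N^{k-1},\qquad N\|\dot\theta\|_F\ge|Z|-\xi.\tag{9}$$
The constant $C$ does not depend on $Q$. Since the outputs are nearly equal,
$$Z=\bar f(1-\bar f)+O(\xi),\qquad G=\bar f-\tfrac12\bar f^2+O(\xi).$$

**Step 3: Growth of the output.** While $\bar f\le1/(2k)$, we have $kZ\ge(k-\frac12)G-O(\xi)$. Take $B$ large. Whenever $G\ge\frac B2\gamma N^{k-1}$, the first bound in (9) gives $N\|\dot\theta\|_F\ge(k-1)G$. As $\dot G=\|\dot\theta\|_F^2$, it follows that
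$$|\dot N|\le\|\dot\theta\|_F\le\frac N{k-1}\,\frac d{dt}\log G.$$
Thus $G/N^{k-1}$ is nondecreasing, and (8) persists. In particular, $N\le\gamma^{-1/(k-1)}\le L^{1/4}$. This part of the path has length at most $L^{1/4}\log(1/\gamma)$.

**Step 4: The plateau.** Once $\bar f$ has reached $1/(2k)$, monotonicity of $G$ keeps $\bar f\ge1/(4k)$. Put
$$U=\mathcal R-\tfrac12\sigma^2=\tfrac12(1-\bar f)^2+O(\xi).$$
While $U\ge\sqrt\xi$, the second bound in (9) gives $N\|\dot\theta\|_F\ge c\sqrt U$. By (4),
$$|\dot N|\le\|\dot\theta\|_F\le-CN\frac d{dt}\sqrt U.$$
So $N$ grows by at most a constant factor, and this part of the path has length $O(L^{1/4})$.

After that, the loss can fall by at most $2\sqrt\xi$. By (4) and Cauchy–Schwarz, the length traversed in a further time $\xi^{-1/2}$ is at most $\sqrt2$. The total length is $O(L^{1/4}\log L)<L^{1/3}$, as required. ∎

### A.4 Technical Lemmas: Near the Threshold

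From here on, unsubscripted constants depend only on $n,K,\lambda$. For the actual parameters, write $w_l=u^\top W_lu$ and $\beta_l=u^\top b_l$, and set
$$\epsilon=\rho+\max_l\big(\|W_l-w_luu^\top\|+\|b_l-\beta_lu\|\big),\qquad\Delta=\frac1\rho\max_i\|(W_1-W^0)x_i\|.$$
Call $\theta$ *admissible* if all $w_l,\beta_l\in[1/4,3]$ and $\epsilon,\Delta\le r$. Put $s_l=u^\top h_l$ and $p_l=u^\top\delta_l$. Let $\mathcal C$ be the convex cone $\{h\ne0:\|h\|\le4u^\top h\}$.

**Lemma 3.** *For small $r$ and admissible $\theta$, the following hold with absolute constants.*

*(i) We have $h_1\in\mathcal C$ and $s_1=\rho\big((2\pi)^{-1/2}+O(\Delta+\rho)\big)$. For $l\ge2$,*
$$s_l=(w_ls_{l-1}+\gamma\beta_l)(1+O(\epsilon)),\qquad h_l=s_l(u+O(\epsilon)),\qquad\delta_l=p_l(u+O(\epsilon)),$$
$$F_{l-1}=w_lp_ls_{l-1}(1+O(\epsilon)),\qquad F_l\asymp p_ls_l,\qquad0<F_1\le\dots\le F_L=f.$$

*(ii) For example $i$, $\delta_1=a\big(D_i^0u+O(r^{1/3})\big)$ with $a\asymp F_1/\rho$.*

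*(iii) For any two examples, $f_i/f_j=1+O(\Delta+\epsilon)$. In particular, $f_i\le2f_j$.*

*Proof.* (i) We have $z_1=\rho(g_i+e)$ with $\|e\|\le\Delta+\rho\le2r$. So (I2) gives the claims about $h_1$.

If $h_{l-1}\in\mathcal C$, then $W_lh_{l-1}=w_ls_{l-1}(u+O(\epsilon))$. Also $b_l=\beta_l(u+O(\epsilon))$. By (5), this gives the forward formulas, $h_l\in\mathcal C$, and $D_lu=u+O(\epsilon)$.

In the same way, $\delta_{l+1}\in\mathcal C$ implies $W_{l+1}^\top\delta_{l+1}=w_{l+1}p_{l+1}(u+O(\epsilon))$. Downward induction from $\delta_L=D_Lu$ gives the formula for $\delta_l$, with $p_l>0$. The remaining claims follow from (3) and $\delta_l^\top b_l\asymp p_l$.

(ii) We have $\delta_1=w_2p_2(D_1u+O(\epsilon))$ and $p_2\asymp F_1/\rho$. The matrices $D_1$ and $D_i^0$ can differ in coordinate $j$ only if $|g_{ij}|\le|e_j|$. By (I3), the fraction of such coordinates is at most $r^{2/3}+(2r)^2/r^{4/3}=5r^{2/3}$. Hence $D_1u=D_i^0u+O(r^{1/3})$.

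(iii) By (i), the vectors $h_2$ of two examples differ by $O(\rho(\Delta+\epsilon))$. The segment between them lies in $\mathcal C$ and has $s_2\asymp\rho$. The argument for (i) applies to layers $3,\dots,L$ at every point of this segment. It gives $\|\nabla_{h_2}\log f\|\le Cp_3/f\le C/s_2$. Integrating along the segment proves the claim. ∎

The next lemma shows that a shared network whose output is not small cannot lose its input in an intermediate layer.

**Lemma 4.** *Let $\theta$ be admissible with equal layers, and suppose that all $f_i\ge\sqrt\rho$. Then there is a vector $v=u+O(\epsilon)$ such that, for every example,*
$$\min_{l\ge1}s_l\ge c\rho,\qquad\sum_{l=1}^L\|h_l/s_l-v\|\le C.$$
*The constants are absolute.*

*Proof.* Let $\Sigma=\{h\in\mathcal C:u^\top h=1\}$. On $\Sigma$ we have $\phi(Wh)=wu+O(\epsilon)$. This map is $\epsilon$-Lipschitz there, because differences of points of $\Sigma$ are orthogonal to $u$. The normalization $h\mapsto h/u^\top h$ is $C$-Lipschitz on $\{h\in\mathcal C:u^\top h\ge1/8\}$. The composition of the two maps is therefore a contraction of $\Sigma$. Its fixed point $v=u+O(\epsilon)$ satisfies $\phi(Wv)=\mu v$ with $\mu\asymp1$.

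Put $d_l=\|h_l/s_l-v\|\le8$. Then $h_{l+1}/s_l=\mu v+O(\epsilon d_l+\gamma/s_l)$, so
$$d_{l+1}\le\tfrac12d_l+C\gamma/s_l,\qquad s_{l+1}/s_l=\mu\big(1+O(\epsilon d_l+\gamma/s_l)\big).$$
Consequently, on any run of indices $j\le l<j'$ with $s_l\ge\gamma L$,
$$\sum_{l=j}^{j'}d_l\le C,\qquad s_{j'}\asymp\mu^{j'-j}s_j.\tag{10}$$

Suppose that $\mu<1$. Let $j\ge1$ be the least index such that $s_l\ge\gamma L$ for all $l\ge j$. Either $j=1$ or $s_{j-1}<\gamma L$, and in both cases $s_j\le C\rho$. Then (10) gives $f\le C\rho$, a contradiction.

So $\mu\ge1$. Since $s_1\asymp\rho$ and $\gamma L\le\rho^2$, induction using (10) with $j=1$ gives $s_l\ge c\rho\ge\gamma L$ for all $l$. The bound on the sum follows too. ∎

**Lemma 5.** *For a suitable $r=r(n,\lambda)$ there is $C_1=C_1(n,K,\lambda)\ge K$ with the following property. Let $\theta$ be admissible with $G\ge1/(8K)$. Suppose that the layers are equal, or that $s_l\ge\rho^{3/2}$ for all layers and examples. Then*
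$$\frac1{16K}\le f_i\le8,\qquad F_l=f\big(1+O(\sqrt\rho)\big),\qquad\|\nabla_{W_1}\mathcal R\|_F\ge\frac{\mathcal E}{C_1\rho}.$$
*If the layers are equal, then also $\|\sum_l\nabla_{W_l}\mathcal R\|_F\ge\mathcal E/(C_1\rho)$.*

*Proof.* Let $f_{\max}=\max_if_i$. By Lemma 3(iii), $G\le f_{\max}-f_{\max}^2/8$ and $f_i\ge f_{\max}/2$. This gives the bounds on $f_i$. For equal layers, Lemma 4 now gives $s_l\ge\rho^{3/2}$. In both cases, (3) and Lemma 3(i) yield
$$0\le f-F_1\le C\gamma\sum_{l\ge2}\frac f{s_l}\le C\sqrt\rho\,f.$$
By Lemma 3(ii),
$$\nabla_{W_1}f_i=a_i\big(D_i^0ux_i^\top+O(r^{1/3})\big),\qquad a_i\asymp f_i/\rho.\tag{11}$$
The constants are absolute, and this form is preserved by convex combinations. By (I4),
$$n\|\nabla_{W_1}\mathcal R\|_F\ge\Big(\sqrt{\lambda/2}-C\sqrt n\,r^{1/3}\Big)\Big(\sum_ia_i^2(f_i-y_i)^2\Big)^{1/2}.$$
For small $r$, this is the first gradient bound.

For equal layers, let $P$ be the orthogonal projection onto $v^\perp$. By Lemmas 3 and 4,
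$$\sum_{l\ge2}\|\delta_lh_{l-1}^\top P\|_F\le C\sum_{l\ge2}p_ls_{l-1}d_{l-1}\le Cf.$$
Also $Px_i=x_i+O(\epsilon)$. So $(\sum_l\nabla_{W_l}f_i)P$ has the form (11) as well, and the same argument applies. ∎

Under the hypotheses of Lemma 5, and while $\mathcal E>0$, equation (4) gives
$$\text{shared:}\qquad-\dot{\mathcal E}\ge\frac{\|\dot\theta_1\|_F}{C_1\rho}\ge\frac{\mathcal E}{C_1^2\rho^2L},\tag{12}$$
$$\text{unshared:}\qquad-\dot{\mathcal E}\ge\frac{\|\dot\theta\|_F}{C_1\rho}\ge\frac{\mathcal E}{C_1^2\rho^2}.\tag{13}$$
We set $c_0=r/(20C_1)$.

### A.5 Proof of Theorem 2

Choose $\kappa$ small in terms of $c_0,n,K,\lambda$. Then choose $\nu$ small in terms of these and of $\kappa,\alpha$. We follow a shared trajectory.

**Step 1: Crossing the threshold.** Let $t_1$ be the first time at which $\max_if_i=1/(2K)$. By Lemmas 1 and 2, $t_1>T(\nu)$, and $\theta$ is admissible on $[T(1/2),T(\nu)]$.

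At an admissible point, put $S=\sum_{l\ge3}p_ls_{l-1}$. Lemma 3 gives $S\ge cLF_1$ and $S\ge p_Ls_{L-1}\ge c\gamma$. The gradients of $f$ in the first two layers have norm at most
$$CF_1/\rho\le CS/(\rho L)\le C\rho S.$$
For $l\ge3$ we have $\gamma p_l\le Cp_ls_{l-1}$. Therefore
$$\sum_l\nabla_{W_l}f=S\,uu^\top+O(\epsilon S),\qquad\sum_l\nabla_{b_l}f=S'u+O(\epsilon S),\qquad0\le S'\le CS.$$
Before $t_1$, every $y_i-f_i$ is at least $1/(2K)$, so the examples cannot cancel each other. Hence
$$\dot w\ge\frac{c\gamma}L,\qquad|\dot\beta|\le C\dot w,\qquad\|\dot W-\dot wuu^\top\|_F+\|\dot b-\dot\beta u\|\le C\epsilon\dot w.\tag{14}$$

Consider times in $[T(1/2),t_1]$ up to which $\theta$ has remained admissible. At $T(1/2)$, Lemma 2 gives $\epsilon\le C\rho$, with $C$ independent of $\nu$. By (14), $\dot\epsilon\le C\epsilon\dot w$. Since $w\le3$, we have $\epsilon\le C\rho$ throughout, again with $C$ independent of $\nu$.

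Lemma 3(i) gives $1\ge s_L\ge(w(1-C\rho))^{L-1}\rho/3$. As $\rho\ge L^{-1/2}$, this forces $w\le1+C\rho$. So $w$ increases by at most $2\nu$ after $T(\nu)$. By (14), Lemma 2 and $u^\top x_i=0$, it follows that after $T(\nu)$:

- $\beta$ changes by at most $C\nu$;
- $\Delta\le C_\nu\rho+C\nu\le\kappa$;
- the elapsed time is at most $C\nu L/\gamma\le\alpha\tau^*/3$.

Thus admissibility cannot fail before $t_1$, and $t_1\le(1+\alpha/3)\tau^*$.

**Step 2: Fitting the mean.** At $t_1$, all outputs lie in $[1/(4K),1/(2K)]$, so $G\ge Z\ge1/(8K)$. Let $\mathcal B$ be the set of equal-layer parameters with $\|\theta_1-\theta_1(t_1)\|_F\le r\rho/2$. Its points are admissible, with $\epsilon\le C\rho$ and $\Delta\le\kappa+r/2$. So Lemma 5 applies after $t_1$ for as long as the trajectory stays in $\mathcal B$.

There, Lemmas 3 and 5 give
$$u^\top(\nabla_{W_l}f)u=p_ls_{l-1}=\frac fw\big(1+O(\sqrt\rho)\big)\qquad(l\ge2).$$
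The corresponding term for $l=1$ is zero. Hence
$$\dot w=\frac{L-1}{Lw}\big(Z+O(\sqrt\rho)\big).$$
While $Z\ge\kappa$, we therefore have $\|\dot\theta_1\|_F\ge c\kappa$. By (4), this lasts for a time at most $C/(\kappa^2L)\le1$, during which $\theta_1$ moves by at most $C/(\kappa L)\le\kappa\rho$.

So there is a time $t_2\le t_1+1$ at which $Z=\kappa$ and $\Delta\le2\kappa$. By Lemma 3(iii), $f_i=\bar f+O(\kappa)$, and thus $\bar f(1-\bar f)=O(\kappa)$. Since $\bar f\ge1/(16K)$, we get $f_i=1+O(\kappa)$ and
$$\mathcal E(t_2)\le\sigma+C\kappa\le\sigma+c_0.$$

**Step 3: Fitting the labels.** Inequality (12) holds after $t_2$ until $\theta_1$ has moved a distance $r\rho/4$ from $\theta_1(t_2)$.

If this happens by time $(1+\alpha)\tau^*$, then $\mathcal E$ has fallen by at least $r/(4C_1)=5c_0$, and so $\mathcal E\le\sigma-c_0$. Otherwise, $\mathcal E$ decays at rate at least $1/(C_1^2L)$ for a time at least $\alpha\tau^*/2\ge c\alpha L^3$, and so $\mathcal E\le e^{-L}$. By (4), the error never increases afterwards, whether or not the weights are untied. ∎

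### A.6 Proof of Theorem 3

Extend the trajectory on $[0,\tau]$ to a shared trajectory, and use the notation of Section A.5. Since $\sigma\le c_0$, we have $\mathcal E(t_2)\le2c_0$. The error cannot fall by a further $5c_0$, so the shared trajectory stays in $\mathcal B$ for all $t\ge t_1$.

Before $t_1$, we have $\mathcal E\ge1/(2K)>2c_0$. The hypothesis on $\mathcal E(\tau)$ therefore forces $\tau\ge t_1$. So $\theta(\tau)\in\mathcal B$, and Lemma 4 gives $s_l\ge c\rho$ at time $\tau$.

Now allow unequal layers, and consider the ball
$$\mathcal B'=\Big\{\theta:\|\theta-\theta(\tau)\|_F\le\frac r{4\sqrt L}\Big\}.$$
Its radius is at most $r\rho/4$, so all its points are admissible.

Apply Lemma 3 to the network truncated after layer $j$, whose output is $s_j$. It gives $\|\nabla_l\log s_j\|_F\le C$ for $2\le l\le j$, and $\|\nabla_1\log s_j\|_F\le C/\rho$. Hence $\log s_j$ is $C\sqrt L$-Lipschitz on $\mathcal B'$. It follows that $s_j\ge c\rho\ge\rho^{3/2}$ throughout $\mathcal B'$, for every layer and example.

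Since $G\ge1/(8K)$ after $t_1$, inequality (13) holds while the unshared trajectory is in $\mathcal B'$. Its length there is at most
$$C_1\rho\,\mathcal E(\tau)\le\frac{2C_1c_0}{\sqrt L}=\frac r{10\sqrt L}.$$
So it never leaves $\mathcal B'$, and (13) gives $\mathcal E(t)\le\mathcal E(\tau)\exp\big(-(t-\tau)/(C_1\rho)^2\big)$ for all $t\ge\tau$. ∎
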